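\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\rrm}{\mathbb{R}^m}
\newcommand{\rrn}{\mathbb{R}^n}
\newcommand{\xxx}{\mathcal{X}}
\newcommand{\yyy}{\mathcal{Y}}
\newcommand{\fff}{\mathcal{F}}
\newcommand{\im}[1]{\operatorname{Im}(#1)}
\newcommand{\inter}[1]{\operatorname{Int}(#1)}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{ass}[thrm]{Assumption}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{rremark}[thrm]{Remark}
\newtheorem*{thrm*}{Theorem}
\newtheorem*{prop*}{Proposition}

\title{A Short Proof of Non-Euclidean Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network is usually adapted to non-Euclidean data by placing a feature map before it and a readout map after it. Kratsios and Bilokopytov gave conditions on these two maps under which universal approximation survives. We prove their theorem in about a page, by constructing the approximation on one compact set at a time. The proof needs neither the Stone--Weierstrass theorem nor any intermediate function space. It assumes no local compactness of the input space and no separation axiom for the output space. When the readout map is a covering projection, the original argument tacitly requires the input space to be locally path-connected. We show that the statement is false if this requirement is simply dropped, and that our proof still applies whenever the conclusion is true. The geometric version of the theorem follows without transversality.
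\end{abstract}

\section{Introduction}\label{s_intro}
Classifiers, hyperbolic networks and covariance-valued regressors share one design. A fixed feature map $\phi:\xxx\to\rrm$ encodes the input, a trainable function $f$ processes the code, and a fixed readout map $\rho:\rrn\to\yyy$ produces the output. The function $f$ ranges over a dense set $\fff\subseteq C(\rrm,\rrn)$, such as the shallow networks with a continuous non-polynomial activation function \cite{LLPS}. The resulting models form the set
\[
\fff_{\rho,\phi}\triangleq\{\rho\circ f\circ\phi:\ f\in\fff\}\subseteq C(\xxx,\yyy).
\]
The main theorem of Kratsios and Bilokopytov \cite[Theorem 3.3]{KB} says that $\fff_{\rho,\phi}$ is dense when $\phi$ is a continuous injection, $\rho$ has a suitable lifting property, and the image of $\rho$ is dense with collared boundary. Here we ask: \textit{``How little must be constructed in order to prove this?''}

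The proof in \cite[Lemmas B.1--B.4]{KB}, the only earlier one we know of, transports density along the chain
\[
C(\rrm,\rrn)\longrightarrow C(\xxx,\rrn)\longrightarrow C(\xxx,\im{\rho})\longrightarrow C(\xxx,\yyy).
\]
The first arrow rests on the Stone--Weierstrass theorem. The last takes the most work, since it calls for maps defined on all of $\xxx$ that avoid the boundary. It is treated with an adjunction space, a product decomposition of a function space, and a comparison of topologies.

We observe that no such maps are needed. A basic neighbourhood of a target function $g$ only constrains values on a compact set $K$, and $\phi$ identifies $K$ with a compact subset of $\rrm$. On $K$, one formula moves $g$ off the boundary. We lift the result to $\rrn$, and only then extend it, by Tietze's theorem. Thus the set of $f$ for which $\rho\circ f\circ\phi$ lies in the neighbourhood is non-empty. It is also open, so it meets $\fff$.

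The ingredients are classical. Raising the collar coordinate from $t$ to $\max\{t,s\}$ is the idea of \cite[Lemma B.4]{KB}; we add a cut-off and apply it only on $K$. Pushing compact sets off a boundary is standard in the theory of $Z$-sets \cite{Tor}, whose relevance is noted in \cite[Remark 3.5]{KB}. Related conditions on readout maps, as well as homotopical obstructions to universality, are studied in \cite{KP}. Combining an embedding with Tietze's theorem is a familiar device in approximation by networks; see, for instance, \cite[Section 3.2]{dHF}. The recent results of \cite{Ism} allow general input spaces, but their outputs are Euclidean.

\subsection*{Implication: Local Compactness is Not Needed}
Lemma B.4 of \cite{KB} assumes that $\xxx$ is locally compact. This is not a hypothesis of the theorem, and it does not follow from the existence of $\phi$, as the inclusion $\mathbb{Q}\subseteq\rr$ shows. Our proof does not use it.

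\subsection*{Implication: The Exact Scope of the Covering Case}
For covering readout maps, \cite{KB} asks that $\xxx$ be connected and simply connected, and applies the lifting criterion for covering spaces. That criterion also requires local path-connectedness, so we state this hypothesis explicitly. Without it the printed statement is false (Proposition~\ref{prop_warsaw}). No true instance is lost: our proof uses only one consequence of the hypothesis, and that consequence is necessary for density (Theorem~\ref{thrm_sharp}).

\subsection*{Implication: The Geometric Version is a Special Case}
The variant for manifolds, \cite[Theorem 3.10]{KB}, lets $\im{\rho}$ miss a submanifold of small dimension. It is proved there by smooth approximation and transversality. We show that its hypotheses force this submanifold to be empty, so that the general theorem applies directly.

\medskip
Section~\ref{s_background} lists the standard facts that we use, Section~\ref{s_main} states the results, and Section~\ref{s_conclusion} concludes. Proofs are in the appendix, where Section~\ref{ss_proof_main} contains the entire proof of the main theorem.

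\section{Background}\label{s_background}
\subsection{General Topology}
The boundary $\partial A$ of a subset $A\subseteq\yyy$ is its closure minus its interior. As in \cite{Brown} and the supplement of \cite{KB}, a subset $B\subseteq\yyy$ is \textit{collared} if some open set $U\supseteq B$ admits a homeomorphism onto $B\times[0,1)$ which carries $B$ onto $B\times\{0\}$. We use three facts from \cite[Theorems 33.1 and 35.1, Lemma 26.8]{Munkres}.
\begin{itemize}
\item \textit{Urysohn's lemma.} Given two disjoint closed subsets of a normal (for example, metrizable) space, some continuous function into $[0,1]$ equals $0$ on the first and $1$ on the second.
\item \textit{Tietze's theorem.} A continuous map from a closed subset of $\rrm$ into $\rrn$ extends continuously to $\rrm$.
\item \textit{The tube lemma.} If $K$ is compact, an open subset of $K\times[0,1)$ that contains $K\times\{0\}$ contains $K\times[0,\delta)$ for some $\delta>0$.
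\end{itemize}

Let $p:E\to\yyy$ be continuous. A \textit{lift} of $g:Z\to\yyy$ through $p$ is a continuous map $h:Z\to E$ with $p\circ h=g$. A \textit{section} on $A\subseteq\yyy$ is a lift of the inclusion of $A$. An open set $O\subseteq\yyy$ is \textit{evenly covered} if $p^{-1}(O)$ is a disjoint union of open sets, called \textit{sheets}, each mapped homeomorphically onto $O$. The map $p$ is a \textit{covering projection} if it is surjective and the evenly covered sets cover $\yyy$. Covering projections of arbitrary spaces have the following properties \cite[Propositions 1.30, 1.33 and 1.34]{Hatcher}.
\begin{itemize}
\item \textit{Homotopy lifting.} If $H:Z\times[0,1]\to\yyy$ is continuous, every lift of $H(\cdot,0)$ extends to a lift of $H$.
\item \textit{The lifting criterion.} If $Z$ is connected, simply connected and locally path-connected, every continuous map $Z\to\yyy$ has a lift.
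\item \textit{Unique lifting.} If $Z$ is connected, two lifts of the same map that agree at one point are equal.
\end{itemize}

\subsection{Topology of Function Spaces}
The set $C(\xxx,\yyy)$ of continuous maps carries the \textit{compact-open topology}. Its basic open sets are
\begin{equation}\label{eq_basic}
N=\{g\in C(\xxx,\yyy):\ g(K_i)\subseteq O_i\mbox{ for }i=1,\dots,r\},
\end{equation}
where each $K_i\subseteq\xxx$ is compact and each $O_i\subseteq\yyy$ is open. For metric $\yyy$, this is the topology of uniform convergence on compacts \cite[Theorem 46.8]{Munkres}.

\subsection{Manifolds}
The following is needed only for Theorem~\ref{thrm_geometric}. If $\yyy$ is a metrizable manifold with boundary, its manifold interior $\inter{\yyy}$ is open and dense, and $\yyy\setminus\inter{\yyy}$ is collared by Brown's theorem \cite[Theorem 2]{Brown}. By invariance of domain \cite[Theorem 2B.3]{Hatcher}, an open ball of $\rr^d$ injects continuously into $\rrn$ only if $d\le n$. Submanifolds are, as usual, embedded.

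\section{Main Results}\label{s_main}
Throughout, $\xxx$ and $\yyy$ are topological spaces and $\fff$ is dense in $C(\rrm,\rrn)$.

\begin{ass}[Feature Map]\label{ass_feature}
$\phi:\xxx\to\rrm$ is a continuous injection.
\end{ass}

\begin{ass}[Readout Map]\label{ass_readout}
$\rho:\rrn\to\yyy$ is continuous, and:
\begin{enumerate}[(i)]
\item at least one of the following holds:
\begin{enumerate}[(a)]
\item $\rho$ has a section on $\im{\rho}$;
\item $\rho:\rrn\to\im{\rho}$ is a covering projection, and $\xxx$ is connected, simply connected and locally path-connected;
\end{enumerate}
\item the closure of $\im{\rho}$ is $\yyy$;
\item the boundary of $\im{\rho}$ is collared in $\yyy$.
\end{enumerate}
\end{ass}

\begin{thrm}[General Version; {\cite[Theorem 3.3]{KB}}]\label{thrm_general}
Under Assumptions~\ref{ass_feature} and~\ref{ass_readout}, the set $\fff_{\rho,\phi}$ is dense in $C(\xxx,\yyy)$.
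\end{thrm}

The words ``locally path-connected'' in (i.b) are the only difference from the hypotheses printed in \cite{KB}. The classical Warsaw circle \cite[Section 1.3, Exercise 7]{Hatcher} shows that they cannot be deleted.

\begin{prop}[Simple Connectedness Alone is Insufficient]\label{prop_warsaw}
Let $\yyy=S^1\subseteq\mathbb{C}$ and $\rho(u)=e^{2\pi iu}$. There is a compact, path-connected and simply connected set $\xxx\subseteq\rr^3$ such that, with $\phi$ the inclusion, $\fff_{\rho,\phi}$ is not dense in $C(\xxx,\yyy)$.
\end{prop}

We can say exactly what the covering case requires of $\xxx$. Suppose that $\rho$ is a covering projection onto its image and satisfies Assumption~\ref{ass_readout} (ii) and (iii). By Lemma~\ref{lem_cover} below, its restriction over the interior of $\im{\rho}$ extends to a covering projection $p:E\to\yyy$. If $\rho$ is surjective, then $p=\rho$.

\begin{thrm}[Sharp Form of the Covering Case]\label{thrm_sharp}
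Let $\rho$ and $p$ be as above, let $\xxx$ be arbitrary, and let Assumption~\ref{ass_feature} hold. Then $\fff_{\rho,\phi}$ is dense in $C(\xxx,\yyy)$ if and only if $g|_K$ lifts through $p$ for every $g\in C(\xxx,\yyy)$ and every compact $K\subseteq\xxx$.
\end{thrm}

The ``if'' direction is the proof of Theorem~\ref{thrm_general}, unchanged. That proof therefore covers every instance of the printed hypotheses in which density holds. Lastly, we recover the version for manifolds, without its hypothesis that $\xxx$ be locally compact.

\begin{thrm}[Geometric Version; {\cite[Theorem 3.10]{KB}}]\label{thrm_geometric}
Let $\yyy$ be a metrizable manifold with boundary whose interior is a smooth $d$-dimensional manifold. Let Assumptions~\ref{ass_feature} and~\ref{ass_readout} (i) hold, with $\im{\rho}\subseteq\inter{\yyy}$. Suppose that $\inter{\yyy}\setminus\im{\rho}$ is empty or is a smooth submanifold of dimension less than $d-n$. Then $\im{\rho}=\inter{\yyy}$, and $\fff_{\rho,\phi}$ is dense in $C(\xxx,\yyy)$.
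\end{thrm}

\section{Conclusion}\label{s_conclusion}
The non-Euclidean universal approximation theorem reduces to three operations on a compact set, each using a different hypothesis. The collar pushes the target into the image of the readout map. The section or covering lifts it to $\rrn$. The injective feature map lets us extend it to $\rrm$. The density of $\fff$ is used once, at the end, and no approximation errors have to be combined.

\section*{Broader Impact}
This work is theoretical. It makes a guarantee used in geometric deep learning easier to verify and to teach, and it determines when that guarantee holds for periodic outputs such as angles.

\appendix
\section{Assumptions}
We fix the notation in which Assumption~\ref{ass_readout} is used. Put $B\triangleq\partial\im{\rho}$, a closed set. By (ii), $\yyy\setminus B$ is the interior of $\im{\rho}$. By (iii), we may identify an open set $U\supseteq B$ with a product. Thus
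\[
\yyy\setminus B\subseteq\im{\rho},\qquad U=B\times[0,1),\qquad U\setminus B=B\times(0,1).
\]
The set $B$ may be empty. We call the second coordinate of a point of $U$ its \textit{height}.

\section{Proofs}
\subsection{Proof of the Main Theorem}\label{ss_proof_main}
The following lemma is needed only in case (i.b). It expresses the standard fact that a covering of a cylinder is a cylinder.

\begin{lem}\label{lem_cover}
Every covering projection $q:E_0\to\yyy\setminus B$ extends to a covering projection $p:E\to\yyy$ with $p^{-1}(\yyy\setminus B)=E_0$.
\end{lem}
\begin{proof}
Write $q=(b,t)$ on $P\triangleq q^{-1}(B\times(0,1))$, and put $M\triangleq t^{-1}(1/2)$. Then $b|_M:M\to B$ is a covering projection. For $e\in P$ and $u\in(0,1)$, lift the path $\tau\mapsto(b(e),(1-\tau)t(e)+\tau u)$ starting at $e$, and call the endpoint $S(e,u)$. The map $S$ is continuous by homotopy lifting, and reversing the path shows that $S(S(e,u),t(e))=e$. Hence $S$ restricts to a homeomorphism $M\times(0,1)\to P$, with inverse $e\mapsto(S(e,1/2),t(e))$. It turns $q$ into $b|_M\times\mathrm{id}$.

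Form $E$ by gluing $M\times[0,1)$ to $E_0$ along this homeomorphism of open subsets. Both pieces are open in $E$. Let $p$ be $b|_M\times\mathrm{id}$ on the first and $q$ on the second. These are the restrictions of $p$ over the open sets $U$ and $\yyy\setminus B$, which cover $\yyy$, and both are covering projections.
\end{proof}

\begin{thrm*}[General Version]
Under Assumptions~\ref{ass_feature} and~\ref{ass_readout}, the set $\fff_{\rho,\phi}$ is dense in $C(\xxx,\yyy)$.
\end{thrm*}
\begin{proof}
Let $N$ be as in~\eqref{eq_basic} and let $g\in N$. We must find $f\in\fff$ with $\rho\circ f\circ\phi\in N$. Put $K\triangleq K_1\cup\dots\cup K_r$. Since $K$ is compact, the continuous injection $\phi$ maps it homeomorphically onto a closed subset of $\rrm$. In particular, $K$ is metrizable.

\smallskip\noindent\textit{Step 1: Push.}
Write $g=(b,t)$ on the open subset $W\triangleq K\cap g^{-1}(U)$ of $K$. By Urysohn's lemma, choose a continuous $\lambda:K\to[0,1]$ equal to $0$ on $K\cap g^{-1}(B)$ and to $1$ on $K\setminus W$. For $(x,s)\in K\times[0,1)$, define
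\[
g_s(x)\triangleq
\begin{cases}
\big(b(x),\,\max\{t(x),\,s-\lambda(x)\}\big)&\mbox{if }x\in W,\\
g(x)&\mbox{if }\lambda(x)>s.
\end{cases}
\]
The two conditions describe open sets that cover $K\times[0,1)$, and the formulas agree where both hold. So $(x,s)\mapsto g_s(x)$ is continuous, and $g_0=g|_K$. By the tube lemma, we can fix $s>0$ such that
\begin{equation}\label{eq_stay}
g_s(K_i)\subseteq O_i\qquad(i=1,\dots,r).
\end{equation}
If $x\in W$, then $g_s(x)$ has positive height, because $t(x)=0$ forces $\lambda(x)=0$. If $x\in K\setminus W$, then $g_s(x)=g(x)\notin U$. Therefore $g_s(K)\subseteq\yyy\setminus B\subseteq\im{\rho}$.

\smallskip\noindent\textit{Step 2: Lift.}
There is a continuous $h:K\to\rrn$ with $\rho\circ h=g_s$. In case (i.a), compose $g_s$ with the section. In case (i.b), apply Lemma~\ref{lem_cover} to the restriction of $\rho$ to $E_0\triangleq\rho^{-1}(\yyy\setminus B)$. By the lifting criterion, $g$ lifts through $p$, and hence so does $g_0=g|_K$. By homotopy lifting, so does $g_s$. Since $g_s$ avoids $B$, its lift $h$ takes values in $E_0\subseteq\rrn$, where $p=\rho$.

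\smallskip\noindent\textit{Step 3: Extend.}
By Tietze's theorem, $h\circ(\phi|_K)^{-1}$ extends to some $f_0\in C(\rrm,\rrn)$. Then $\rho\circ f_0\circ\phi=g_s$ on $K$. By~\eqref{eq_stay}, $f_0$ belongs to the open set
\[
\{f\in C(\rrm,\rrn):\ f(\phi(K_i))\subseteq\rho^{-1}(O_i)\mbox{ for }i=1,\dots,r\}.
\]
Being non-empty, this set contains some $f\in\fff$, and then $\rho\circ f\circ\phi\in N$.
\end{proof}

\begin{rremark}
If $\xxx$ is normal, for instance metrizable, even Lemma~\ref{lem_cover} is unnecessary. The function $\lambda$, and with it $g_s$, can then be defined on all of $\xxx$, and the lifting criterion applies directly to $g_s:\xxx\to\im{\rho}$.
\end{rremark}

\subsection{Proofs of the Complementary Results}
Nothing in this subsection is used in the proof above.

\begin{prop*}[Simple Connectedness Alone is Insufficient]
For $\rho(u)=e^{2\pi iu}$ and $\yyy=S^1$, density fails on some compact, path-connected and simply connected $\xxx\subseteq\rr^3$.
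\end{prop*}
\begin{proof}
In $S^1\times\rr\subseteq\rr^3$, put $J\triangleq\{1\}\times[-1,1]$ and $\gamma(t)\triangleq(e^{2\pi it},\sin(\pi/t))$ for $0<t\le1$. The set $\xxx\triangleq J\cup\gamma((0,1])$ is compact, and it is path-connected because $\gamma(1)\in J$. Let $g:\xxx\to S^1$ be the first projection.

A connected set $A\subseteq\xxx$ of diameter less than $1$ cannot contain $\gamma(t)$ for arbitrarily small $t$. Otherwise the arc $g(A)$ would contain $e^{2\pi it}$ for all small $t>0$, so $A$ would contain all the corresponding points $\gamma(t)$ and have diameter at least $2$. Cutting a loop into finitely many pieces of diameter less than $1$, we see that it lies in $J\cup\gamma([\delta,1])$ for some $\delta>0$. This set is a tree, so $\xxx$ is simply connected.

Suppose that $f\in C(\rr^3,\rr)$ satisfies $|\rho\circ f-g|<2$ on $\xxx$. Then $g/(\rho\circ f)$ omits the value $-1$, so $h\triangleq f+\frac1{2\pi}\operatorname{Arg}(g/(\rho\circ f))$ is a lift of $g$ through $\rho$. The continuous integer-valued function $h(\gamma(t))-t$ equals a constant $c$ on $(0,1]$. But $\gamma(1/k)\to\gamma(1)$ as the integer $k$ tends to infinity, whereas $h(\gamma(1/k))\to c$ and $h(\gamma(1))=c+1$. This contradicts the continuity of $h$. Hence $g$ is at uniform distance $2$ from every member of $\fff_{\rho,\phi}$.
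\end{proof}

\begin{thrm*}[Sharp Form of the Covering Case]
In the setting of Theorem~\ref{thrm_sharp}, $\fff_{\rho,\phi}$ is dense if and only if every $g\in C(\xxx,\yyy)$ lifts through $p$ on every compact $K\subseteq\xxx$.
\end{thrm*}
\begin{proof}
The proof of Theorem~\ref{thrm_general} used the connectivity hypotheses on $\xxx$ only to lift $g|_K$ through $p$. This gives sufficiency.

For necessity, note first that $\yyy$ is locally connected. Indeed, $\yyy\setminus B$ is locally homeomorphic to $\rrn$. Its open subset $B\times(0,1)$ is thus locally connected, and hence so are $B$ and $U$.

Assume density, and fix $g$ and $K$. Since $K$ is compact and metrizable, it is a finite union of compact sets $K_i$ such that $g(K_i)$ lies in an evenly covered open set $O_i$. The components $Q$ of $O_i\cap O_j$ are open. So the sets $K_i\cap K_j\cap g^{-1}(Q)$ form an open partition of $K_i\cap K_j$; they are therefore compact, and only finitely many are non-empty. By density, there is $g'\in\fff_{\rho,\phi}$ which maps each $K_i$ into $O_i$ and each of these sets into its $Q$. The map $\rho:\rrn\to\yyy$ lifts through $p$ by the lifting criterion, so $g'$ has a lift $h'$.

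For $x\in K_i$, let $R_{i,x}:O_i\to E$ be the section onto the sheet containing $h'(x)$. It is locally constant in $x$, so $h_i(x)\triangleq R_{i,x}(g(x))$ defines a lift of $g|_{K_i}$. If $x\in K_i\cap K_j$, then $R_{i,x}$ and $R_{j,x}$ agree at $g'(x)$. By unique lifting they agree on its component in $O_i\cap O_j$, which contains $g(x)$. Thus the maps $h_i$ agree on the overlaps of a finite closed cover of $K$, and together they form a lift of $g|_K$.
\end{proof}

\begin{thrm*}[Geometric Version]
In the setting of Theorem~\ref{thrm_geometric}, $\im{\rho}=\inter{\yyy}$ and $\fff_{\rho,\phi}$ is dense in $C(\xxx,\yyy)$.
\end{thrm*}
\begin{proof}
Suppose that the submanifold $\inter{\yyy}\setminus\im{\rho}$ is non-empty. Its dimension is less than $d-n$, so $d>n$. It also has positive codimension, so $\im{\rho}$ contains an open $d$-ball. In either case of Assumption~\ref{ass_readout} (i), $\rho$ has a section on a smaller ball. A section is a continuous injection into $\rrn$, so invariance of domain gives $d\le n$, a contradiction.

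Hence $\im{\rho}=\inter{\yyy}$. This set is dense, and its boundary is collared by Brown's theorem. Theorem~\ref{thrm_general} now applies.
\end{proof}

\begin{thebibliography}{9}
\bibitem{Brown}
M.~Brown. Locally flat imbeddings of topological manifolds. \textit{Annals of Mathematics}, 75:331--341, 1962.

\bibitem{dHF}
P.~de Haan and L.~Falorsi. Topological constraints on homeomorphic auto-encoding. arXiv:1812.10783, 2018.

\bibitem{Hatcher}
A.~Hatcher. \textit{Algebraic Topology}. Cambridge University Press, 2002.

\bibitem{Ism}
V.~Ismailov. Universality of shallow and deep neural networks on non-Euclidean spaces. arXiv:2602.23381, 2026.

\bibitem{KB}
A.~Kratsios and E.~Bilokopytov. Non-Euclidean universal approximation. In \textit{Advances in Neural Information Processing Systems}, volume 33, pages 10635--10646, 2020. arXiv:2006.02341.

\bibitem{KP}
A.~Kratsios and L.~Papon. Universal approximation theorems for differentiable geometric deep learning. \textit{Journal of Machine Learning Research}, 23, 2022. arXiv:2101.05390.

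\bibitem{LLPS}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \textit{Neural Networks}, 6(6):861--867, 1993.

\bibitem{Munkres}
J.~R. Munkres. \textit{Topology}. Prentice Hall, second edition, 2000.

\bibitem{Tor}
H.~Toru\'nczyk. Concerning locally homotopy negligible sets and characterization of $l_2$-manifolds. \textit{Fundamenta Mathematicae}, 101:93--110, 1978.
\end{thebibliography}

\end{document}
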